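# WHAT A WARRANT BUYS: THE DIMENSION THAT A REACH BOUND ALONE CAN CERTIFY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) show that the reach hypothesis behind a spectral dimension readout takes exponentially many samples to certify. We grant that hypothesis and determine what it buys. Samples are noiseless and come from a window of radius $r\le\sqrt2\,\tau$ on a manifold of reach at least $\tau$. No numerical bound on their density is known. Consider a concentrated data law that has a density on an affine subspace, covariance eigenvalues $\lambda_j$, and total variance $\sigma^2$ of order $\tau^2$. The largest dimension that can be certified is the first $k$ with $\sum_{j>k}\lambda_j\le\sigma^4/4\tau^2$, up to a factor arbitrarily close to one in the threshold. A variance-fraction readout attains it from $O(k)$ samples. Exceeding it takes a sample exponential in the concentration parameter, which for ellipsoids is of the order of the effective rank. On a flat $d$-disc the answer is $(1-r^2/4\tau^2+o(1))d$. Certifying all $d$ dimensions costs $\exp((1+o(1))dr^2/8\tau^2)$ samples when $\sqrt{\log d/d}\ll r/\tau\ll1$. The lower bounds come from random smooth spheres of the prescribed reach whose samples imitate a law of higher dimension. For the disc, their density ratio is $e^{O(d)}$.

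## 1 INTRODUCTION

A local dimension estimate is often an index read from the covariance spectrum of a window. Anonymous (2026), henceforth OWW, separate this output from its *warrant*, the hypotheses under which it is a dimension. They prove that certifying the reach hypothesis $r\le\tau/4$ takes at least $(2^d-1)\log\frac1{2\delta}$ samples, and they identify reach as the only expensive hypothesis. Their two indistinguishable windows have the same dimension, so the readout may be right on both (their Remark G.1).

This leaves the value of the warrant undetermined. Suppose that an oracle supplies a true lower bound on the reach, and that there is no noise. We ask how much of the observed dimension can then be certified, by any statistic, when the sampling density is unknown.

**A reach bound certifies a variance-fraction index.** Bounded curvature limits the variance that can leave a tangent plane. For a concentrated law of total variance $\sigma^2$ in a window with $r\le\sqrt2\,\tau$, the limit is asymptotically $\sigma^4/4\tau^2$. The number of components needed to explain a fraction $1-\sigma^2/4\tau^2$ of the variance is thus a lower bound on the dimension, after a small observable correction (Theorem 3.3).

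**No other statistic certifies more.** When $\sigma$ is of order $\tau$, this allowance can be used in full. For every concentrated law with a density, we construct random manifolds of essentially that dimension whose samples imitate the law up to exponential sample sizes (Theorem 3.4). Higher moments and nearest neighbours therefore cannot improve on the spectrum.

**A warranted readout can be wrong by a fixed fraction.** For large $d$ there is a noiseless window with $r=\tau/4$, with $d$ nearly equal eigenvalues followed by zeros, and with dimension only about $63d/64$ (Corollary 4.1). Its density ratio is $e^{O(d)}$, which the model of OWW permits. For small flat windows we also find the exponential rate at which the missing dimensions can be certified (Theorem 4.2).

### 1.1 Contributions

We give, first, matching upper and lower bounds on the certifiable dimension of each concentrated law in the range above, with the sharp constant $1/4$. Second, we give the trade-off between sample size and certified dimension on small flat windows. Third, we give a construction that bends one manifold in exponentially many directions at once, nearly as fast in each as its reach allows. The main text states the results, and the appendices prove them.

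## 2 RELATED WORK

That positive reach makes normal eigenvalues small follows from Federer (1959). Bounds of this kind underlie the analysis of local PCA (Little et al., 2017; Aamari & Levrard, 2019; Lim et al., 2021). Theorem 3.3 is a centred form of that argument with the constant retained. Our main contribution is its converse. Other dimension guarantees use Wasserstein distances (Block et al., 2022), pair counts (Grillet & Souto, 2022), or shrinking windows (Choi, 2026).

The closest lower bound, besides OWW, is due to Kim et al. (2019). They pass a lower-dimensional manifold of bounded curvature through the sample, an idea that we also use. They fix the dimension and bound the error probability below by $n^{-2n}$, up to exponential factors. We let the dimension grow and show that tests remain near chance for exponentially many samples. The sample complexity of testing the manifold hypothesis is studied by Narayanan & Mitter (2010) and Fefferman et al. (2016). None of these results identifies the dimension that can be certified from a given law.

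Our certificates are one-sided confidence bounds in the sense of Donoho (1988). Hiding a law behind a large random mixture, whose components are rarely sampled twice, is a standard device in distribution testing.

## 3 CERTIFICATION THEORY

### 3.1 The observation model

Fix an anchor $x\in\mathbb R^D$ and numbers $r,\tau>0$. Let $M\ni x$ be a compact $C^3$ submanifold without boundary, of dimension $k$ and reach at least $\tau$. Its window is $W=M\cap\bar B(x,r)$. The class $\mathcal P_k$ consists of all laws on such windows with a density $f$, relative to volume, for which $\ell_f:=\sup f/\inf f$ is finite. As in Definition E.1 of OWW, no numerical bound on $\ell_f$ is given.

**Definition 3.1** (Dimension certificate). A statistic $L$ of $n$ independent samples is a *certificate at level $\delta$* if $\mu^{\otimes n}(L>k)\le\delta$ for every $k$ and every $\mu\in\mathcal P_k$.

We measure how large a certificate can be on the following laws.

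**Definition 3.2** (Concentrated law). Let $P$ be a law on $\bar B(x,r)$ with a Lebesgue density on an affine subspace $E\ni x$. Write $\Sigma$ for its covariance, $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues, and $\sigma^2=\operatorname{tr}\Sigma$. The law is *$q$-concentrated* if every convex 1-Lipschitz function $\varphi$ satisfies
$$P(|\varphi-\mathbb E\varphi|>t\sigma)\le2e^{-qt^2}\qquad(t>0).$$

The uniform law on a $d$-disc is a projection of the uniform law on $S^{d+1}$. By concentration on spheres (Ledoux, 2001), the uniform law on any ellipsoid is therefore $q$-concentrated with $q=\mathbf r(\Sigma)/6$, where $\mathbf r(\Sigma)=\sigma^2/\lambda_1$ is the effective rank. In particular, every shape of spectrum occurs.

For $\theta>0$, define
$$k_\theta(\Sigma):=\min\Big\{k\ge0:\ \sum_{j>k}\lambda_j\le\theta\,\frac{\sigma^4}{4\tau^2}\Big\}.$$

### 3.2 The certifiable dimension

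Let $\bar Y$ and $\hat\Sigma$ be the mean and covariance of the empirical measure of $Y_1,\dots,Y_n$. Write $\hat\lambda_j$ and $\hat\sigma^2$ for the eigenvalues and trace of $\hat\Sigma$. Let $\hat g$ be the empirical standard deviation of $|Y_i-\bar Y|^2$, and put $\hat b=\min\{|\bar Y-x|,\hat\sigma\}$. The readout is
$$\hat k:=\min\Big\{k:\ 4\tau^2\sum_{j>k}\hat\lambda_j\le\hat B\Big\},$$
where
$$\hat B:=\hat\sigma^4+\big(\hat g+2\hat b\,\hat\lambda_1^{1/2}\big)^2+\hat b^2\big(2\hat\sigma^2+\hat b^2-4\tau^2\big)_+ .$$

**Theorem 3.3** (A spectral certificate).

(i) *If $x,Y_1,\dots,Y_n$ lie on a compact submanifold $M$ without boundary and of reach at least $\tau$, then $\hat k\le\dim M$. Thus $\hat k$ is a certificate at level $0$.*

(ii) *For $\eta,\delta\in(0,1)$ there is $C$ with the following property. Let $P$ be $q$-concentrated with $q\ge C$. Suppose that $r\le\sqrt2\,\tau$ or that $P$ has mean $x$. If*
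$$n\ge C\,k_{1+\eta}(\Sigma)\,(\tau/\sigma)^4,$$
*then $\hat k\ge k_{1+\eta}(\Sigma)$ with probability at least $1-\delta$.*

**Theorem 3.4** (No certificate does better). *For $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $r\le2\tau$, and let $P$ be $q$-concentrated with $q\ge C$ and $\sigma\ge\eta\tau$. Then there are an integer $k\le k_{1-\eta}(\Sigma)$ and a random $\mu\in\mathcal P_k$ such that*
$$d_{\rm TV}\big(\mathbb E\mu^{\otimes n},P^{\otimes n}\big)\le e^{-cq}\qquad\text{for all }n\le e^{cq}.$$
*For these $n$, every certificate at level $\delta$ therefore satisfies*
$$P^{\otimes n}\big(L>k_{1-\eta}(\Sigma)\big)\le\delta+e^{-cq}.$$
*Each $\mu$ lives on a smoothly embedded $k$-sphere in $E$. If $P$ is uniform on the $d$-disc $E\cap\bar B(x,r)$, then $\ell_f\le C^d$.*

Together the theorems give the variance-fraction rule a geometric meaning. Under their hypotheses, the 95% rule is asymptotically the best certificate when the known reach is $\sqrt5\,\sigma$. The 80% rule of Cai et al. (2021) corresponds to reach $\sqrt5\,\sigma/2$.

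**Remark 3.5** (Smoothness and channels). The manifolds in Theorem 3.4 have third-order modulus at most $C/(\sigma\tau)$, measured at the base point of each local graph. A known bound $L_3$ therefore does not help once $L_3\sigma\tau\ge C$, which has the form of the nondegeneracy condition (5) of OWW. By data processing, the total variation bound also survives any hypothesis-independent channel.

## 4 THE FLAT WINDOW

Let $U_d$ be uniform on a flat $d$-disc of radius $r$ about $x$, and write $\rho=r/\tau$. This is the ideal input for a spectral readout.

**Corollary 4.1** (Warranted and wrong). *Fix $\rho\in(0,2)$ and $\eta,\delta\in(0,1)$. There are $c,C>0$ such that the following hold for large $d$.*

(i) *From $Cd$ samples of $U_d$, $\hat k\ge(1-\rho^2/4-\eta)d$ with probability at least $1-\delta$.*

(ii) *From at most $e^{cd}$ samples of $U_d$, no certificate at level $\delta$ exceeds $(1-\rho^2/4+\eta)d$ with probability above $\delta+e^{-cd}$.*

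(iii) *For some $k\le(1-\rho^2/4+\eta)d$ there is $\mu\in\mathcal P_k$, with $\ell_f\le C^d$, whose covariance has rank $d$ and nonzero eigenvalues $(1\pm e^{-cd})\,r^2/(d+2)$.*

At $\rho=1/4$, the window in (iii) satisfies the reach hypothesis of OWW. It also satisfies their spectral scope condition (1) at index $d$, with an infinite gap. These two conditions therefore do not imply that the index is the dimension.

Let $n^\star(d,m,\rho)$ be the least sample size at which some certificate at level $1/4$ exceeds $d-m$ with probability at least $3/4$ under $U_d$. The case $m=1$ certifies the full dimension. Put $\Delta=d\rho^2/4$.

**Theorem 4.2** (The price of the missing dimensions).

(i) *For fixed $\rho\in(0,2)$ there are $c,C>0$ such that, for large $d$,*
$$e^{cd}\le n^\star(d,1,\rho)\le Cd^4(1-\rho^2/4)^{-d/2}.$$

(ii) *Let $d\to\infty$ with $\rho\to0$, $\Delta/\log d\to\infty$, $m\ge1$ and $m/\Delta\to\alpha\in[0,1)$. Then, with $0\log0=0$,*
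$$\log n^\star(d,m,\rho)=(1+o(1))\,\frac{d\rho^2}{8}\,(1-\alpha+\alpha\log\alpha).$$

(iii) *For a sequence $\rho_d$, the cost $n^\star(d,1,\rho_d)$ is polynomial in $d$ as $d\to\infty$ if and only if $\rho_d=O(\sqrt{\log d/d})$.*

## 5 WHY THE WARRANT FALLS SHORT: PETALS

Start from a $k$-plane $T$. Choose a unit vector $u\in T$ and a unit normal $v$. Keep the plane flat where $\langle\xi,u\rangle\le\varepsilon$, and beyond that roll it towards $v$ with curvature just below $1/\tau$. We call the result a *petal*. At distance $\sigma$ from the centre it rises to height nearly $\sigma^2/2\tau$, the most that the reach permits.

In high dimension there are exponentially many nearly orthogonal choices of $u$, and only boundedly many of their petals affect any point at bounded distance. When the $v$ are also nearly orthogonal, the surface with all petals raised is locally almost a product of plane curves. Taking products costs no reach. On the statistical side, any law with a density on the region that petals can reach is an average of laws carried by single petals. A sample that never visits a petal twice looks like a sample from that average.

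This mechanism differs from the cap coupling of OWW. Laws of different dimensions are mutually singular, so dimension has cap modulus zero in their sense. It is nonetheless exponentially expensive, so a nonzero cap modulus is not necessary for exponential cost.

## 6 CONCLUSION

For the concentrated laws covered by Theorems 3.3 and 3.4, a reach bound certifies the number of components that explain a fraction $1-\sigma^2/4\tau^2$ of the variance. A sample linear in that number suffices. A larger claim needs exponentially many samples or a further hypothesis.

## A SUMMARY: SCOPE AND CITED TOOLS

The lower bounds use strongly non-uniform densities. We claim no lower bound for an analyst who knows that $\ell_f$ is bounded independently of the dimension. The optimality of the spectrum is proved only for concentrated laws, which excludes well-separated clusters and spectra of small effective rank. The lower bounds are asymptotic, and we make no empirical claim about transformer representations. Theorem 3.3(i) has none of these restrictions.

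Besides concentration on spheres, we use three published results.

**(F)** If a closed submanifold $M$ has reach at least $\tau$, then $\operatorname{dist}(y-p,T_pM)\le|y-p|^2/2\tau$ for all $p,y\in M$ (Federer, 1959, Theorem 4.18).

**(R)** Let $M$ be a smooth compact submanifold without boundary, of reach $\tau_M$. Then some unit-speed geodesic has acceleration $1/\tau_M$ at a point, or some chord of length $2\tau_M$ is normal to $M$ at both ends (Aamari et al., 2019, Theorem 3.4).

**(N)** For a class of semialgebraic sets of VC dimension at most $h$, a sample of size $Chp^{-1}\log(2/p)$ meets every member of probability at least $p$, with probability at least $3/4$. Here $C$ is absolute (Blumer et al., 1989).

## B PROOF OF THEOREM 3.3

*Part (i).* Let $k=\dim M$, and let $p\in M$ be nearest to $\bar Y$. Then $e=\bar Y-p$ is normal at $p$. Its length $b$ is at most $\hat b$, because $x\in M$ and some sample is within $\hat\sigma$ of $\bar Y$.

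Under the empirical measure,
$$|Y-p|^2=|Y-\bar Y|^2+2\langle Y-\bar Y,e\rangle+b^2$$
has mean $\hat\sigma^2+b^2$ and standard deviation at most $\hat g+2b\hat\lambda_1^{1/2}$. Let $Q$ be the projection onto $(T_pM)^\perp$. Squaring (F) and averaging gives
$$4\tau^2\big(\operatorname{tr}(Q\hat\Sigma)+b^2\big)\le(\hat\sigma^2+b^2)^2+\big(\hat g+2b\hat\lambda_1^{1/2}\big)^2 .$$
Hence $4\tau^2\operatorname{tr}(Q\hat\Sigma)\le\hat B$. Since $\operatorname{tr}(Q\hat\Sigma)\ge\sum_{j>k}\hat\lambda_j$, we get $\hat k\le k$.

*Part (ii).* Scale so that $\sigma=1$, and put $Z=Y-\mathbb EY$ and $k=k_{1+\eta}(\Sigma)$. We may assume $k\ge1$, which forces $4\tau^2>1$ and so $n\ge C/16$. Integrating the tails in Definition 3.2 gives $\lambda_1\le2/q$, $\operatorname{Var}|Z|^2=O(1/q)$ and $\mathbb E|Z|^4=O(1)$. Consequently
$$\mathbb E\|\hat\Sigma-\Sigma\|_F+\mathbb E|\hat\sigma^2-1|+\mathbb E|\bar Z|=O(n^{-1/2}),\qquad \mathbb E\hat g=O(q^{-1/2}+n^{-1/2}).$$

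If $r\le\sqrt2\,\tau$, the last term of $\hat B$ vanishes, because $\hat\sigma^2+|\bar Y-x|^2\le r^2$. If $\mathbb EY=x$, that term is at most $3\hat\sigma^2|\bar Z|^2$. In either case Markov's inequality gives $\hat B\le1+\eta/2$ with probability at least $1-\delta/2$, once $C$ is large.

By minimality of $k$, we have $4\tau^2\sum_{j\ge k}\lambda_j>1+\eta$. The variational formula for the sum of the leading eigenvalues gives
$$\Big|\sum_{j\ge k}(\hat\lambda_j-\lambda_j)\Big|\le|\hat\sigma^2-1|+\sqrt k\,\|\hat\Sigma-\Sigma\|_F .$$
For $n\ge Ck\tau^4$, this is at most $\eta/8\tau^2$ with probability at least $1-\delta/2$. On the two events together, $\hat k\ge k$. □

## C THE CONSTRUCTION

Fix $0<\varepsilon\le10^{-3}$ and put $\kappa=1/\tau$. Let $E=T\oplus V$ be an orthogonal decomposition, with $\dim T=k\ge2$, $\dim V=m\ge1$ and $d=k+m$. Write $y_T,y_V$ for the components of $y$, and fix a unit vector $e_0\in V$. Assume that $x\in T$ and $|x|\le r\le2/\kappa$.

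A small constant $\gamma=\gamma(\varepsilon)$ is chosen in Lemma C.1. We treat two regimes:

- **(L)** $\varepsilon\le\kappa\le2$;
- **(S)** $\kappa\le\gamma$ and $x=0$.

In this appendix, $C$ and the constants in $O(\cdot)$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$.

### C.1 One petal

The circle $\Gamma^\circ(s)=\int_0^s(\cos\kappa t,\sin\kappa t)\,dt$ satisfies $\Gamma^\circ_2=\kappa|\Gamma^\circ|^2/2$. Its norm increases from $0$ to $1$ on $[0,s_1]$, where $s_1=(2/\kappa)\arcsin(\kappa/2)\in[1,\pi/2]$.

Choose a smooth $\chi:\mathbb R\to[0,1-\varepsilon]$ that is positive exactly on $(\varepsilon,s_1)$, equals $1-\varepsilon$ on $[2\varepsilon,s_1-\varepsilon]$, and has $|\chi'|\le C/\varepsilon$. Define
$$\vartheta(s)=\kappa\int_0^s\chi,\qquad\Gamma(s)=\int_0^s(\cos\vartheta,\sin\vartheta).$$
The curve $\Gamma$ has unit speed and $|\Gamma''|\le(1-\varepsilon)\kappa$, and it equals $(s,0)$ for $s\le\varepsilon$. The angle $\vartheta$ is nondecreasing with values in $[0,(1-\varepsilon)\pi]$, and $\Gamma_2'>0$ for $s>\varepsilon$. On $[0,s_1]$ we have $|\vartheta(s)-\kappa s|\le5\varepsilon\kappa$, and hence $|\Gamma-\Gamma^\circ|\le8\varepsilon\kappa\le16\varepsilon$.

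Let $s_2\in(0,s_1)$ satisfy $|\Gamma^\circ(s_2)|=1-18\varepsilon$. Then $|\Gamma|\le1-2\varepsilon$ on $[0,s_2]$, and $\Gamma_2(s_2)\ge(1-52\varepsilon)\kappa/2$. Define the *admissible set*
$$\mathcal A=\big\{y\in E:\ \big||y|-1\big|\le\varepsilon,\quad0<|y_V|\le(1-52\varepsilon)\kappa/2\big\}.$$
Each $y\in\mathcal A$ has a unique $s(y)\in(\varepsilon,s_2]$ with $\Gamma_2(s(y))=|y_V|$, and
$$|y_T|^2-\Gamma_1(s(y))^2=|y|^2-|\Gamma(s(y))|^2\ge\varepsilon.\tag{1}$$

For unit vectors $u\in T$ and $v\in V$, the petal map is
$$\Pi_{u,v}(\xi)=\xi+(\Gamma_1(s)-s)\,u+\Gamma_2(s)\,v,\qquad s=\langle\xi,u\rangle .$$
Its restriction to $T$ is a Riemannian isometric embedding.

### C.2 Many petals on one manifold

Call a family $(u_i,v_i)_{i\le N}$ *incoherent* if $|\langle u_i,u_j\rangle|\le\gamma$ for $i\ne j$ and $|\langle u_i,x\rangle|\le\gamma|x|$ for all $i$. In regime (L) we also require $|\langle v_i,v_j\rangle|\le\gamma$ for $i\ne j$ and $|\langle v_i,e_0\rangle|\le\gamma$ for all $i$.

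Call $\xi\in T$ *clean for $i$* if $|\xi|\le2$ and $\langle\xi,u_j\rangle<\varepsilon$ for all $j\ne i$.

**Lemma C.1.** *If $\gamma(\varepsilon)$ is small enough, then for every incoherent family there is a smoothly embedded $k$-sphere $M\subset E$ with the following properties.*

(a) *It contains $x$, and it contains $\Pi_{u_i,v_i}(\xi)$ whenever $\xi$ is clean for $i$.*

(b) *Its reach is at least $1/\kappa$, and its third-order modulus is at most $C_\varepsilon\kappa$.*

(c) *Its window has volume at most $(C_\varepsilon r)^k|B^k|$, where $B^k$ is the unit ball.*

*Proof.* Let $T'=T\oplus\mathbb Re_0$. Rotate a fixed smoothed stadium curve about the $e_0$-axis to obtain a $k$-sphere $S_1\subset T'\cap B(0,4)$ whose intersection with $B(0,1)$ is the unit disc of $T$. Its inverse reach and third-order modulus are bounded independently of $k$. Put $S=RS_1$, where $R=C_1/(\varepsilon^2\kappa)$ and $C_1$ is a large absolute constant.

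On $T'$, define
$$G(\xi)=\sum_{i\le N}\big(\Pi_{u_i,v_i}(\xi)-\xi\big),\qquad F(\xi)=\xi+\zeta(\xi)G(\xi).$$
In (L), take $\zeta=1$. In (S), take $\zeta(\xi)=\zeta_0(\Lambda^{-1}\log(|\xi|/2))$, where $\Lambda=C_1/\varepsilon$ and $\zeta_0$ is a fixed smooth step from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Set $M=F(S)$.

Steps 1 to 3 show that, for $\xi,\xi'\in T'\cap B(0,4R)$ and $w\in T'$,
$$\|D^2F(\xi)\|\le(1-\varepsilon/2)\kappa,\tag{2}$$
$$(1-\varepsilon/8)|w|\le|DF(\xi)w|\le2|w|,\tag{3}$$
$$\big\langle F(\xi')-F(\xi),\,(DF(\xi)+DF(\xi'))(\xi'-\xi)\big\rangle\ge\varepsilon^2|\xi'-\xi|^2.\tag{4}$$

*Step 1: few petals are active.* Put $\bar R=\max\{4C_1/\varepsilon^3,2e^\Lambda\}$ and $K=\lceil2\bar R^2/\varepsilon^2\rceil$. Choose $\gamma$ so that $K\gamma$ is a sufficiently small absolute multiple of $\varepsilon^2$.

Call $i$ active at $\xi$ if $\langle\xi,u_i\rangle\ge\varepsilon$. Inactive terms of $G$ vanish near $\xi$. For any index set $I$, the Gram matrix of $(u_i)_{i\in I}$ is within $\gamma|I|$ of the identity in operator norm. Hence
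$$\sum_{i\in I}\langle w,u_i\rangle^2\le(1+\gamma|I|)|w|^2.\tag{5}$$
If $K+1$ indices were active at a point with $|\xi|\le\bar R$, then (5) would give $(K+1)\varepsilon^2\le2\bar R^2$, which is false. So at most $K$ are active. On this ball the triangle inequality and (5) give
$$|D^2G[w,w]|\le(1-\varepsilon)\kappa(1+K\gamma)|w|^2\le(1-3\varepsilon/4)\kappa|w|^2.\tag{6}$$
In the same way, $\|D^3G\|\le C\kappa/\varepsilon$.

*Step 2: regime (S).* Since $G$ vanishes near $0$, (6) gives $\|DG(\xi)\|\le\kappa|\xi|$ and $|G(\xi)|\le\kappa|\xi|^2$ on the support of $\zeta$. Also $\|D^j\zeta\|\le C/(\Lambda|\xi|^j)$ for $j=1,2,3$. The product rule gives $\|D^2F\|\le(1-3\varepsilon/4+C/\Lambda)\kappa$, which implies (2). It also gives $\|D^3F\|\le C\kappa/\varepsilon$.

Integrating (2) shows that $DF$ is everywhere within $\kappa\bar R\le\gamma\bar R\le\varepsilon/8$ of the inclusion $T'\to E$. This gives (3) and (4).

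*Step 3: regime (L).* Here $4R\le\bar R$, so (6) gives (2). Let $I$ contain the at most $2K$ indices active at $\xi$ or $\xi'$, and write $w_i=\langle w,u_i\rangle$. For vectors $a_i\in\mathbb R^2$ of norm at most $1$, put
$$L_aw=w+\sum_{i\in I}w_i\big((a_{i1}-1)u_i+a_{i2}v_i\big).$$
Incoherence gives $|\langle w,v_i\rangle|\le\gamma|w|$, and both Gram matrices are within $2K\gamma$ of the identity. Expanding the inner product therefore gives
$$\langle L_aw,L_{a'}w\rangle=|w|^2+\sum_{i\in I}w_i^2\big(\langle a_i,a_i'\rangle-1\big)+O(K\gamma)|w|^2.\tag{7}$$

We have $DF(\xi)=L_a$ and $DF(\xi')=L_{a'}$ for the unit vectors $a_i=\Gamma'(\langle\xi,u_i\rangle)$ and $a_i'=\Gamma'(\langle\xi',u_i\rangle)$. So (7) gives (3).

For $w=\xi'-\xi$, we have $F(\xi')-F(\xi)=L_{\bar a}w$, where $\bar a_i$ is the mean of $\Gamma'$ between $\langle\xi,u_i\rangle$ and $\langle\xi',u_i\rangle$. Now $\cos\phi+\cos\psi\ge1+\cos(\phi+\psi)$ whenever $\phi,\psi\ge0$ and $\phi+\psi\le\pi$. Since $\vartheta$ is monotone,
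$$\langle\bar a_i,a_i+a_i'\rangle\ge1+\cos((1-\varepsilon)\pi)\ge2\varepsilon^2 .$$
By (7) and (5), the left side of (4) is at least $(2\varepsilon^2-O(K\gamma))|w|^2$. This proves (4).

*Step 4: reach.* By (3) and (4),
$$|F(\xi')-F(\xi)|\ge\varepsilon^2|\xi'-\xi|/4.\tag{8}$$
So $M$ is an embedded sphere. Differentiate $F$ twice along a geodesic of $S$. By (2) and (3), the second fundamental form of $M$ has norm at most
$$\frac{(1-\varepsilon/2)\kappa+C/R}{(1-\varepsilon/8)^2}\le\kappa .$$

Suppose that a chord $F(\xi')-F(\xi)$ of length below $2/\kappa$ is normal to $M$ at both ends. By (F) for $S$, the vector $\xi'-\xi$ is within $C|\xi'-\xi|^2/R$ of both $T_\xi S$ and $T_{\xi'}S$. The left side of (4) is then at most $C|\xi'-\xi|^2/(\kappa R)$, which contradicts (4) when $C_1$ is large. By (R), the reach is at least $1/\kappa$.

The third-order bound follows from $\|D^3F\|\le C\kappa/\varepsilon$, (2) and (3), by the chain rule and the inverse function theorem.

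*Step 5: the window.* No index is active at $x$, so $F(x)=x$. At a point clean for $i$, the map $F$ equals $\Pi_{u_i,v_i}$. All these points lie in the flat part of $S$, which proves (a). By (8), the preimage of the window lies within $4r/\varepsilon^2$ of $x$, again in the flat part. With (3), this proves (c). □

### C.3 Decomposing a law into petals

Let $P$ have a density $p$ on $E$, be supported in $\bar B(x,r)$, and satisfy $P(\mathcal A)\ge1/2$. Draw $Y\sim P(\cdot\mid\mathcal A)$, and put $s=s(Y)$ and $v=Y_V/|Y_V|$. Draw $u$ uniformly among the unit vectors of $T$ with $\langle u,Y_T\rangle=\Gamma_1(s)$. Such vectors exist by (1). Put
$$w=Y_T-\Gamma_1(s)u,\qquad\xi=su+w.$$
Then $w\perp u$, $|\xi|\le2$ and $Y=\Pi_{u,v}(\xi)$.

**Proposition C.2.** *Let $\beta\in(0,1)$. Suppose that $\Pr(|\langle u,e\rangle|>\gamma)\le\beta$ for every unit vector $e$, and in regime (L) suppose the same of $v$. Then there is a random $\mu\in\mathcal P_k$, carried by a manifold of Lemma C.1, such that for every $n$*
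$$d_{\rm TV}\big(\mathbb E\mu^{\otimes n},P^{\otimes n}\big)\le nP(\mathcal A^c)+Cn^2\beta^{1/3}.\tag{9}$$
*If $P=U_d$, $x=0$ and $1\le r\le2$, then $\ell_f\le C_\varepsilon^d\beta^{-1/3}$.*

*Proof. Step 1: the conditional density.* First replace the law of $Y$ by Lebesgue measure on $\mathcal A$. The resulting measure on triples $(u,v,\xi)$ is invariant under $O(T)\times O(V)$, whose orbits are indexed by $(s,|w|)$. Write $\omega_j$ for the area of $S^j$. The pair $(|y_T|,|y_V|)$ has density $\omega_{k-1}\omega_{m-1}|y_T|^{k-1}|y_V|^{m-1}$. The map $(s,|w|)\mapsto(|y_T|,|y_V|)$ has Jacobian $\Gamma_2'(s)|w|/|y_T|$.

Since $y$ is a function of the triple, we may reweight by $p(y)/P(\mathcal A)$. Relative to uniform probability in $(u,v)$ and Lebesgue measure in $\xi$, the triple therefore has density
$$\frac{p(y)\mathbf 1_{\mathcal A}(y)}{P(\mathcal A)}\,\frac{\omega_{k-1}\omega_{m-1}}{\omega_{k-2}}\Big(\frac{|y_T|}{|w|}\Big)^{k-2}|y_V|^{m-1}\,\Gamma_2'(s),\qquad y=\Pi_{u,v}(\xi).\tag{10}$$
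In particular, $\xi$ has a conditional density $h_{u,v}$. Put $N=\lceil\beta^{-1/3}\rceil$, and choose a finite $H$ with $\Pr(h_{u,v}(\xi)>H)\le1/N$.

*Step 2: the random law.* Draw $N$ independent copies $(u_i,v_i)$ of $(u,v)$. They are incoherent except with probability $(N^2+2N)\beta$. On that exceptional event, let $\mu$ be uniform on the window of $S$, the manifold of the empty family.

Otherwise take $M$ from Lemma C.1, and generate one observation from $\mu$ as follows. Choose $i$ uniformly, draw $\xi\sim h_{u_i,v_i}$, and propose $\Pi_{u_i,v_i}(\xi)$. Replace the proposal by a uniform point of the window $W$ if any of the following occurs:

- $\xi$ is not clean for $i$;
- $h_{u_i,v_i}(\xi)>H$;
- an independent event of probability $1/N$.

Retained proposals lie in $W$. Petal maps preserve volume, so the density of $\mu$ satisfies
$$\frac1{N\operatorname{vol}W}\le f\le H+\frac1{\operatorname{vol}W}.$$
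Thus $\mu\in\mathcal P_k$ and $\ell_f\le N(1+H\operatorname{vol}W)$.

*Step 3: the coupling.* Proposals are defined whether or not the family is incoherent. The indices of $n$ proposals are distinct except with probability $n^2/N$. Given distinct indices, and averaging over the family, the proposals are independent with law $P(\cdot\mid\mathcal A)$. This product law is within $nP(\mathcal A^c)$ of $P^{\otimes n}$.

For $j\ne i$, the vector $u_j$ is independent of a point $\xi$ drawn on petal $i$. Since $2\gamma<\varepsilon$, that point is unclean with probability at most $N\beta$. The remaining errors therefore total at most
$$n^2/N+(N^2+2N)\beta+nN\beta+2n/N\le Cn^2\beta^{1/3}.$$

*Step 4: the disc.* For $U_d$, the pair $(u,v)$ is uniform, so (10) is the conditional density itself. We have $p\le1/|B^d|$, and (1) gives $|y_T|/|w|\le2/\sqrt\varepsilon$. Also $\omega_{k-1}/\omega_{k-2}\le\pi$ and
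$$\omega_{k-1}\omega_{m-1}/\omega_{d-1}=2/\mathrm B(k/2,m/2)\le C^d,$$
where $\mathrm B$ is the beta function. So we may take $H=C_\varepsilon^d/|B^k|$. Lemma C.1(c) gives the bound on $\ell_f$. □

## D PROOFS OF THE LOWER BOUND AND ITS CONSEQUENCES

### D.1 Proof of Theorem 3.4

Move the mean of $P$ to the origin and scale so that $\sigma=1$. Then $\kappa=1/\tau\in[\eta,2]$ and $|x|\le r\le2/\kappa$. Take $\varepsilon=\eta/1000$, so that regime (L) applies. Constants below depend only on $\eta$, and $q$ is large.

Let $k_0=k_{1-\eta/2}(\Sigma)$, which is at least $1$. Let $T$ be spanned by $x$ and the leading $k_0$ eigenvectors, and put $k=\dim T$. Every direction has variance at most $2/q$. Hence
$$\sum_{j>k_0}\lambda_j\quad\text{and}\quad\mathbb E|Y_V|^2\quad\text{both equal}\quad(1-\eta/2)\kappa^2/4+O(1/q).$$
The first estimate gives $k\le k_0+1\le k_{1-\eta}(\Sigma)$. The leading $k_0$ eigenvalues sum to at least $\eta/2$, so $k\ge\eta q/4$.

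The functions $|Y|$ and $|Y_V|$ are convex and 1-Lipschitz, so they concentrate about their root mean squares. Since $\sqrt{1-\eta/2}\le1-250\varepsilon$, we have $Y\in\mathcal A$ and $|Y_V|\ge\kappa/4$ except with probability $e^{-c'q}$.

On this event, for any unit vector $e$,
$$|\langle v,e\rangle|\le\frac4\kappa|\langle Y,e_V\rangle|,\qquad|\langle u,e\rangle|\le\frac{|\langle Y,e_T\rangle|}{\sqrt\varepsilon}+|\langle z,e\rangle|.$$
Here $z$ is, given $Y$, a uniform unit vector of $T\cap Y_T^\perp$, and we used (1). Apply Definition 3.2 to the linear functions of $Y$, and concentration on the sphere to $z$. The hypothesis of Proposition C.2 follows with $\beta=e^{-c''q}$.

For small $c$, (9) gives the total variation bound. Averaging Definition 3.1 over $\mu$ gives the bound for certificates. For $U_d$, the rescaled radius is $\sqrt{1+2/d}$, and $1/d=\lambda_1\le2/q$ gives $q\le2d$. So $\ell_f\le C^d$. Lemma C.1(b) gives the modulus in Remark 3.5 after rescaling. □

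### D.2 Proof of Corollary 4.1

For $U_d$, we have $q=d/6$, $\sigma^2=r^2d/(d+2)$ and
$$k_\theta(\Sigma)=\big\lceil d\,(1-\theta\sigma^2/4\tau^2)_+\big\rceil .$$
Parts (i) and (ii) follow from Theorems 3.3 and 3.4, applied with a smaller $\eta$.

For (iii), take $n=\lfloor e^{cq}\rfloor$ in Theorem 3.4. Under any law on $\bar B(x,r)$, the matrix $\hat\Sigma$ is within $r^2n^{-1/4}$ of the covariance in Frobenius norm, with probability $1-O(n^{-1/4})$. Under the mixture it is therefore, with probability tending to one, that close to both $\operatorname{Cov}\mu$ and $\operatorname{Cov}U_d$. So some realisation $\mu$ has covariance within $2r^2n^{-1/4}$ of $\operatorname{Cov}U_d$. It is supported in $E$, so its covariance has rank exactly $d$. Decreasing $c$ gives the claim. □

### D.3 Proof of Theorem 4.2

Take $x=0$ and $r=1$, so that $\kappa=\rho$. For $Y\sim U_d$ and $\dim V=m$, the ratio $|Y_V|^2/|Y|^2$ has law $\mathrm{Beta}(m/2,(d-m)/2)$. Write $p_m(t)$ for the probability that it exceeds $t$.

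For $m/d\le t\le1/4$ and large $d$, the beta density is decreasing beyond $t$. So $p_m(t)$ lies between $1/d$ times the density at $t+1/d$ and the density at $t$. Stirling's formula gives
$$\log p_m(t)=-\frac m2\log\frac m{dt}-\frac{d-m}2\log\frac{1-m/d}{1-t}+O(\log d).\tag{11}$$
In the regime of (ii), for fixed $\theta>\alpha$, this becomes
$$\log p_m(\theta\rho^2/4)=-\frac\Delta2\Big(\theta-\alpha+\alpha\log\frac\alpha\theta+o(1)\Big).\tag{12}$$

*Upper bounds.* Let $L$ be the least dimension of a linear subspace $T$ with $\operatorname{dist}(Y_i,T)\le\rho|Y_i|/2$ for all $i$. By (F) at the anchor, $L$ is a certificate at level $0$.

Suppose that the samples lie in $E$ and $L\le d-m$. Projecting $T$ onto $E$ and enlarging it does not increase these distances. So there is a subspace $T\subset E$ of dimension $d-m$ such that the sample misses
$$\{y\in E:\operatorname{dist}(y,T)^2>\rho^2|y|^2/4\}.$$
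Every such set has probability $p=p_m(\rho^2/4)$. These are positivity sets of quadratic forms on $E$, so their class has VC dimension at most $d^2$. By (N),
$$n^\star(d,m,\rho)\le Cd^2p^{-1}\log(2/p).\tag{13}$$
With (12) at $\theta=1$, this gives the upper bound in (ii). Integrating the beta density gives $p_1(t)\ge cd^{-1}(1-t)^{d/2}$, and hence the upper bound in (i).

*Lower bounds.* The lower bound in (i) is Corollary 4.1(ii) with $\eta<\rho^2/4$.

For (ii), fix $\varepsilon$ with $\theta=(1-52\varepsilon)^2>\alpha$, and fix any $T\subset E$ of dimension $d-m$. Regime (S) applies eventually, and
$$U_d(\mathcal A^c)\le(1-\varepsilon)^d+p_m(\theta\rho^2/4).$$
The vector $u$ is uniform on the unit sphere of $T$, so we may take $\beta=e^{-c_\varepsilon d}$. A certificate as in the definition of $n^\star$ forces the left side of (9) to be at least $1/2$. Since $\Delta=o(d)$, (9) and (12) give
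$$\log n^\star\ge\frac\Delta2\Big(\theta-\alpha+\alpha\log\frac\alpha\theta+o(1)\Big).$$
Letting $\varepsilon\to0$ proves (ii).

*Part (iii).* The cost is nondecreasing in $\rho$, because the classes $\mathcal P_k$ grow as $\tau$ decreases. If $\Delta=O(\log d)$, increase $\rho$ until $\Delta$ is a constant multiple of $\log d$. Then (11) and (13) give a polynomial bound. Otherwise $\Delta/\log d\to\infty$ along a subsequence. Decrease $\rho$ along it so that this still holds and $\rho\to0$. Part (ii) with $m=1$ then gives $\log n^\star/\log d\to\infty$. □
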